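# A short proof of a separation theorem for the cut and Boolean quadric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Sørensen proved that one can separate in $\mathcal O(n^5)$ time over a class of valid inequalities for the cut polytope that contains the odd bicycle wheel and $(2p+1,2)$-circulant inequalities, together with their switchings. We give a short, self-contained proof. Both families are special cases of a lower bound on the length of a walk in a digraph whose arc lengths are slacks of triangle inequalities. The bound is almost immediate, and it is separated by Dijkstra's algorithm. A restricted version of the algorithm takes $\mathcal O(n^4)$ time, and cuts off every point that violates one of their $\{0,\frac12\}$-cuts for the Boolean quadric polytope.

*Keywords:* Max-cut problem; Zero–one quadratic programming; Polyhedral combinatorics; Separation

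## 1. Introduction

Cutting-plane methods for the max-cut problem rely on valid inequalities for the *cut polytope*. To use a large class of such inequalities, one has to solve its *separation problem*: given a point, find a member of the class that it violates, or report that there is none. Efficient exact algorithms are known for rather few classes.

The main result of Letchford and Sørensen [11, Theorem 5] is an $\mathcal O(n^5)$ separation algorithm for a class containing all *odd bicycle wheel* and $(2p+1,2)$-*circulant* inequalities. Their proof passes to the Boolean quadric polytope, builds a linear system with $\mathcal O(n^4)$ rows and artificial variables, derives $\{0,\frac12\}$-cuts from it, prunes the system, and maps the cuts back.

In this paper, we prove the same theorem from one observation. Suppose that two nodes lie on the same side of a cut, and that a triangle containing them is split by the cut. Then its third node lies on the other side. If a chain of such deductions leads to a contradiction, then either the initial assumption is false or some triangle in the chain is not split. This statement is a linear inequality, and finding the cheapest chain is a shortest-path problem. Wheels and circulants are two particular chains.

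The paper is organised as follows. Section 2 reviews earlier work. Section 3 introduces the inequalities, and Section 4 gives the algorithm, which completes the proof. Section 5 is a supplement, showing that none of the cutting power of [11] has been lost. Section 6 concludes.

Throughout, $V_n=\{1,\dots,n\}$, and $E_n$ is the set of two-element subsets of $V_n$. Running times count arithmetic operations and comparisons.

## 2. Literature review

We recall the polytopes in Section 2.1, the inequalities in Section 2.2, and the existing algorithms in Section 2.3.

### 2.1. The polytopes

Each division of $V_n$ into two sides, one of them possibly empty, has a *cut vector* $z\in\{0,1\}^{E_n}$, in which $z_{ij}=1$ exactly when $i$ and $j$ are on different sides. The convex hull of these vectors is $\mathrm{CUT}_n$ [2].

The Boolean quadric polytope $\mathrm{BQP}_n$ is the convex hull of the binary vectors $(x,y)$ with $y_{ij}=x_ix_j$ for $\{i,j\}\in E_n$ [13]. The *covariance map*, given by $z_{i,n+1}=x_i$ and $z_{ij}=x_i+x_j-2y_{ij}$, is a linear bijection that takes $\mathrm{BQP}_n$ onto $\mathrm{CUT}_{n+1}$ [4]. We need it only in Section 5.

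### 2.2. Valid inequalities and switching

Write $z(i,j)$ for $z_{ij}$. Let $k\ge3$ be odd, let $s,t,v_1,\dots,v_k$ be distinct nodes, and put $v_{k+1}=v_1$. The odd bicycle wheel inequality of Barahona and Mahjoub [2], with *hubs* $s$ and $t$, is
$$z(s,t)+\sum_{i=1}^{k}\big(z(v_i,v_{i+1})+z(s,v_i)+z(t,v_i)\big)\le 2k.\tag{1}$$

Let $p\ge2$ be even, let $v_0,\dots,v_{2p}$ be distinct nodes, and read indices modulo $2p+1$. The $(2p+1,2)$-circulant inequality of Poljak and Turzik [14] is
$$\sum_{i=0}^{2p}\big(z(v_i,v_{i+1})+z(v_i,v_{i+2})\big)\le 3p.\tag{2}$$

To *switch* an inequality on $S\subseteq V_n$ is to replace $z_e$ by $1-z_e$ for every edge $e$ with exactly one end in $S$ [2].

### 2.3. Known separation routines

Gerards [6] separated the inequalities (1) in $\mathcal O(n^5)$ time, using shortest odd cycles. Letchford [10] handled (1) and (2) together by disjunctive programming, at the cost of solving many large linear programs. The algorithm of [11] rests instead on the $\{0,\frac12\}$-cuts of Caprara and Fischetti [3].

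Later, Kaparis and Letchford [8] gave an algorithm for the circulant inequalities that is as fast as the one in [11] and much simpler. Kaparis, Letchford and Mourtos [9] treated a generalisation of those inequalities. The simplest previous route to the theorem that we know is therefore to run the algorithms of [6] and [8] side by side, each with its own auxiliary graph and its own justification.

We borrow several ideas from this work. Using triangle slacks as lengths goes back to [6], and conditioning on one edge variable comes from [10]. An auxiliary graph on pairs of possibly complemented variables appears in [11], and our arcs were found by splitting inequality (15) of that paper into two triangle inequalities. As we recall it, [8] also uses shortest paths on pairs of nodes; our account of the methods of [6,8,9] is from memory. Chains of deductions are familiar from implication graphs [1] and from unit-propagation bounds for Max-SAT [12]. Our contribution is the single class of inequalities below and the direct proof that it permits.

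## 3. Walk inequalities

### 3.1. Literals

Give each node $i$ a complement $\bar i$, with $\bar{\bar i}=i$, and call the $2n$ symbols $i,\bar i$ *literals*. Extend $z$ to pairs of literals by the rules
$$z(i,i)=0,\qquad z(\bar a,b)=z(a,\bar b)=1-z(a,b).$$
Given a cut, we place $\bar i$ on the side opposite to $i$. Then $z(a,b)$ still indicates whether $a$ and $b$ are on different sides. The switchings of (1) and (2) are simply the same formulas with some nodes replaced by their complements.

For any literals $a,b,c$, not necessarily distinct, define
$$\Delta(a,b,c)=2-z(a,b)-z(a,c)-z(b,c).$$
This affine function of $z$ is symmetric in $a,b,c$, and is unchanged when all three are complemented. At a cut vector, it equals $2$ if $a,b,c$ are on the same side, and $0$ otherwise. Hence the *triangle inequalities*
$$\Delta(a,b,c)\ge0\tag{3}$$
are valid for $\mathrm{CUT}_n$.

### 3.2. The inequalities

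Fix a literal $r$, called the *root*. The digraph $D_r$ has a vertex $[a,b]=[b,a]$ for every pair of literals, with $a=b$ allowed. For all literals $a,b,c$, it has two arcs
$$[a,b]\longrightarrow[a,\bar c].$$
The *plain* arc has length $\Delta(a,b,c)$, and the *rooted* arc has length $\Delta(r,b,c)$. The length $\ell(W)$ of a directed walk $W$ is the sum of its arc lengths, and so is an affine function of $z$.

**Lemma 1.** *Let $u$ be a literal, and let $W$ be a walk in $D_r$ from $[r,u]$ to a vertex containing $\bar u$. Then the 'walk inequality'*
$$\ell(W)\ge 2-2z(r,u)\tag{4}$$
*is valid for $\mathrm{CUT}_n$.*

**Proof.** Consider a cut vector. All lengths are non-negative, so we may assume that $z(r,u)=0$. Call a vertex *true* if both of its literals are on the same side as $r$. The first vertex of $W$ is true and the last is not, so some arc $[a,b]\to[a,\bar c]$ of $W$ has a true tail and an untrue head. Then $r,a,b,c$ are all on the same side, and this arc has length $2$. □

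### 3.3. Wheels and circulants

In the next two proofs, $s$, $t$ and the $v_i$ may be arbitrary literals. Switchings are therefore covered automatically.

**Proposition 1.** *Inequality (1) is a walk inequality with root $s$.*

**Proof.** Take $r=s$ and $u=v_1$, and let $W$ be the walk
$$[s,v_1]\to[\bar t,v_1]\to[\bar t,\bar v_2]\to[\bar t,v_3]\to\cdots\to[\bar t,v_k]\to[\bar t,\bar v_1],$$
whose arcs are alternately plain and rooted, beginning with a plain one. Its length is
$$\Delta(s,t,v_1)+\Delta(s,v_1,v_2)+\Delta(t,v_2,v_3)+\Delta(s,v_3,v_4)+\cdots+\Delta(s,v_k,v_1).$$
These $k+1$ triangles cover each edge in (1) once, except that $\{s,v_1\}$ is covered three times. Writing $L$ for the left-hand side of (1), we get
$$\ell(W)=2(k+1)-L-2z(s,v_1).$$
Thus (4) reads $L\le2k$. □

**Proposition 2.** *Inequality (2) is a walk inequality with root $v_0$.*

**Proof.** Take $r=v_0$ and $u=v_1$, and let $W$ be the walk
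$$[v_0,v_1]\to[v_1,\bar v_2]\to[\bar v_2,\bar v_3]\to[\bar v_3,v_4]\to[v_4,v_5]\to\cdots\to[v_{2p+1},\bar v_{2p+2}].$$
Here the pattern of complements has period four, and the arcs are again alternately plain and rooted, beginning with a plain one. Since $p$ is even, the last vertex is as displayed, and it equals $[v_0,\bar v_1]$.

The $p+1$ plain arcs have lengths $\Delta(v_i,v_{i+1},v_{i+2})$ for $i=0,2,\dots,2p$. These triangles cover $\{v_0,v_1\}$ twice and every other edge in (2) once, except that they miss the edges of the path $P=(v_1,v_3,\dots,v_{2p+1})$.

The $p$ rooted arcs come in pairs, one pair for each $i=1,5,\dots,2p-3$, of total length
$$\Delta(r,v_i,v_{i+2})+\Delta(r,\bar v_{i+2},\bar v_{i+4})=2-z(v_i,v_{i+2})-z(v_{i+2},v_{i+4})+z(r,v_{i+4})-z(r,v_i).$$
The last two terms telescope, and $v_{2p+1}=r$. So the rooted arcs contribute $p-z(P)-z(v_0,v_1)$, where $z(P)$ is the sum of $z$ over the edges of $P$.

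Writing $L$ for the left-hand side of (2), we get
$$\ell(W)=2(p+1)+p-L-2z(v_0,v_1).$$
Thus (4) reads $L\le3p$. □

## 4. The algorithm

We use one outside result. In a digraph with $N$ vertices, $M$ arcs and non-negative lengths, Dijkstra's algorithm with Fibonacci heaps finds shortest paths from one vertex to all others in $\mathcal O(M+N\log N)$ time [5].

**Theorem 1.** *The triangle and walk inequalities form a class of valid inequalities for $\mathrm{CUT}_n$ that contains all odd bicycle wheel and $(2p+1,2)$-circulant inequalities and all of their switchings. The separation problem for this class can be solved in $\mathcal O(n^5)$ time. If only walk inequalities with one prescribed root are included, $\mathcal O(n^4)$ time suffices.*

**Proof.** The first assertion was proved in Section 3. Given a point $z^*$, check the $\mathcal O(n^3)$ inequalities (3), and return a violated one if there is any. Otherwise, all arc lengths are non-negative at $z^*$.

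For each pair of literals $r,u$, find a shortest path in $D_r$ from $[r,u]$ to a vertex containing $\bar u$. A walk inequality for this pair is violated if and only if that path has length less than $2-2z^*(r,u)$, and in that case the path supplies one.

Since $D_r$ has $\mathcal O(n^2)$ vertices and $\mathcal O(n^3)$ arcs, each pair takes $\mathcal O(n^3)$ time. There are $2n$ pairs for each root, and $4n^2$ in all. □

## 5. The Boolean quadric polytope

Letchford and Sørensen also separate, in $\mathcal O(n^4)$ time, the $\{0,\frac12\}$-cuts for $\mathrm{BQP}_n$ that arise from their 'system III' [11, Theorem 4]. We now show that the walk inequalities with a single root, together with the triangle inequalities, imply all of those cuts. The proof of Theorem 1 does not depend on this section.

### 5.1. System III in terms of literals

We work with $\mathrm{CUT}_{n+1}$ and the root $r=\overline{n+1}$. Put
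$$y(a,b)=\tfrac12\Delta(r,a,b),\qquad x(a)=y(r,a)=1-z(r,a).$$
Under the covariance map, these are the original and complemented variables of [11]. Note that
$$z(a,b)=x(a)+x(b)-2y(a,b),\qquad y(a,b)+y(a,\bar b)=x(a),\qquad y(\bar r,a)=0.$$

System III treats the $x(a)$ and $y(a,b)$ as separate variables. Its rows say that the following slacks are non-negative, where $a,b,c,d$ are literals of distinct nodes of $V_n$:

- (a) $y(a,b)$;
- (b) $x(a)-y(a,b)$;
- (c) $2x(b)-2y(b,c)+y(a,c)-y(a,b)$;
- (d) $2x(a)-y(a,b)-y(a,c)-2y(a,d)+2y(b,d)+2y(c,d)$;
- (e) $1-x(a)$;
- (f) $1-x(a)-x(b)+2y(a,b)$.

We also allow the rows (g) with slacks $\pm(1-x(a)-x(\bar a))$, which can only enlarge the family of cuts.

A $\{0,\frac12\}$-cut comes from a set of rows whose total slack has even coefficients and an odd constant term. The cut states that this total is at least $1$.

### 5.2. The comparison

**Proposition 3.** *A point that satisfies the triangle inequalities and the walk inequalities with root $r$ satisfies every $\{0,\frac12\}$-cut from system III.*

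**Proof.** Evaluate all lengths at the given point. For vertices $A,B$ of $D_r$, let $\rho(A,B)$ be the average of the distance from $A$ to $B$ and the distance from $B$ to $A$. Then $\rho$ is a pseudometric. We need two bounds, valid for all literals $a,b,c$.

First, the rooted arc $[a,b]\to[a,c]$ and the plain arc $[a,c]\to[a,b]$ give
$$\rho([a,b],[a,c])\le\tfrac12\Delta(r,b,\bar c)+\tfrac12\Delta(a,c,\bar b)=2x(b)-2y(b,c)+y(a,c)-y(a,b).\tag{5}$$

Second, any walk from $[r,a]$ to $[r,b]$ can be extended to $[r,\bar a]$ by an arc of length $\Delta(r,a,b)$. By (4), the original walk has length at least
$$2-2z(r,a)-\Delta(r,a,b)=z(a,b)+z(r,b)-z(r,a).$$
Exchanging $a$ and $b$ and averaging gives
$$\rho([r,a],[r,b])\ge z(a,b).\tag{6}$$

Now identify $y(a,b)$ with $[a,b]$ and $x(a)$ with $[r,a]$. Following [3], view each row as an edge joining its two variables with odd coefficients. If it has only one such variable, let the other end be $[r,\bar r]$. Call the edge odd or even according to the parity of its constant term.

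The even edges are (a)–(d). Each has slack at least the $\rho$-distance between its ends. To see this, apply (5) with $(a,b,c)$ replaced by the following triples, adding the two bounds where two are listed:

| Row | Triples |
|---|---|
| (a) | $(a,\bar r,b)$ and $(\bar r,a,r)$ |
| (b) | $(a,b,r)$ |
| (c) | $(a,b,c)$ |
| (d) | $(a,b,\bar d)$ and $(a,c,\bar d)$ |

The odd edges are (e)–(g). Each joins two vertices $[r,a]$ and $[r,b]$ and has slack $z(a,\bar b)$, where $b=\bar r$ in (e) and $b=\bar a$ in (g). In particular, all slacks are non-negative.

The rows defining a $\{0,\frac12\}$-cut form a multigraph with even degrees and an odd number of odd edges. It therefore contains a cycle with an odd number of odd edges. Break this cycle at the ends of its odd edges, say at $[r,a_0],\dots,[r,a_q]$, with $a_q=a_0$. The $j$th piece is either an odd edge, of slack $z(a_{j-1},\bar a_j)$, or a path of even edges, whose total slack is at least $z(a_{j-1},a_j)$ by (6).

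Let $a'_j=\bar a_j$ if an odd number of the first $j$ pieces are odd edges, and let $a'_j=a_j$ otherwise. The total slack is then at least
$$\sum_{j=1}^q z(a'_{j-1},a'_j)\ \ge\ z(a_0,\bar a_0)=1,$$
where we have used $z(a,b)+z(b,c)-z(a,c)=\Delta(a,\bar b,c)\ge0$ repeatedly. □

**Corollary 1.** *One can separate in $\mathcal O(n^4)$ time over a class of valid inequalities for $\mathrm{BQP}_n$ that implies all $\{0,\frac12\}$-cuts from system III. Under the covariance map, the class contains every switching of (1) in which $n+1$ is a hub, and every switching of (2) that involves $n+1$.*

**Proof.** Apply Theorem 1 with the root $r=\overline{n+1}$, and use Proposition 3. For the last assertion, note that (1) is symmetric in its hubs, (2) is invariant under cyclic shifts, and both are unchanged when all literals are complemented. We may thus assume that $s=r$ or $v_0=r$, and use Propositions 1 and 2. □

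The inequality returned need not itself be a $\{0,\frac12\}$-cut from system III. The class used in [11, Theorem 5] is obtained from those cuts by renumbering the nodes. Since the class in Theorem 1 is invariant under renumbering, it implies that larger class as well.

## 6. Conclusion

We have derived the separation theorem of Letchford and Sørensen from one validity lemma, two explicit walks and Dijkstra's algorithm. One construction serves for wheels, circulants and their switchings. The proof needs no rounding, no parity constraints on paths and no change of polytope. It also re-proves the validity of (1) and (2) instead of assuming it.

The running times are those of [11], and we have not tested the algorithm computationally. It would be interesting to know which other facets of the cut polytope are defined by walk inequalities, and whether the class can be separated more quickly.
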